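# Updating versus merging in lattice-structured hypothesis spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning from positive data, Lattice theory, Polynomial update time, Disjoint NP pairs

## Abstract

A lattice learner maps each example to an element of a lattice and conjectures the join of the elements seen so far. If the map and the join are computable in polynomial time, the learner has polynomial update time. Heinz, Kasprzik and Kötzing asked about the converse. We study this question allowing arbitrary re-encodings of the lattice.

If the class of languages must be preserved, the converse is false. For lattices of bounded height it holds if all disjoint NP pairs are P-separable and, assuming that E requires circuits of exponential size, only then. Under that assumption it therefore fails at bounded height unless integers can be factored in polynomial time.

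If the class may be enlarged, the converse always holds. We determine the memory this costs when hypotheses are subsets of the examples. For a class of VC-dimension $d$ with a polynomial-time closure test, a randomized polynomial-time lattice keeps $O(d\log(m/d))$ out of $m\ge 2d$ examples in expectation, given a bound on their length. For $d\ge3$ this is optimal, up to a constant factor, in the worst case over classes. A deterministic lattice of this kind may have to keep all $m$ examples, even for $d=3$.

## 1. Introduction

A learner with limited memory must incorporate new data into a hypothesis whose supporting data it has forgotten. When several learners work on parts of the data, their hypotheses must also be combined. We call the first task *updating* and the second *merging*.

Within Gold's model of learning from positive data [10], Heinz, Kasprzik and Kötzing [12] gave a framework in which both tasks are one operation. Grammars form a semi-lattice $V$, a function $f$ maps words to grammars, and the learner conjectures the join of the images of its data. An update computes $v\sqcup f(x)$ and a merge computes $v\sqcup w$. The resulting *lattice classes* include the locally $k$-testable, the piecewise $k$-testable and the $k$-reversible languages.

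Polynomial-time algorithms for $f$ and $\sqcup$ give polynomial update time, and [12, Section 8] poses the converse as an open question. A lattice class determines its lattice only up to isomorphism. So a slow join may be the fault of a poor encoding, and a negative answer about the class has to exclude every encoding. We show the following.

(i) Some lattice class has polynomial update time, although no encoding of its lattice makes both $f$ and $\sqcup$ polynomial-time computable (Theorem 3.2).

(ii) For lattices of bounded height, the converse holds if every disjoint NP pair is P-separable. If E requires circuits of exponential size, the two statements are equivalent (Theorem 4.1).

(iii) Every lattice class with polynomial update time is contained in one with polynomial-time $f$ and $\sqcup$ (Theorem 5.2).

(iv) Suppose the class has VC-dimension $d\geq3$ and a polynomial-time closure test, and the grammars of the larger class must be subsets of the data. In the worst case, $\Theta(d\log(m/d))$ of $m\ge2d$ words must be stored in expectation with randomization, and all $m$ without it (Theorems 6.3 and 6.5).

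The example for (i) uses rapidly growing hypotheses. Bounded height excludes this, so (ii) needs a different argument. Its main idea is that the *length* of a grammar, in any encoding with a fast join, reveals the answer to a separation problem.

A related question was studied by Feldman et al. [8], who turn deterministic streaming algorithms for symmetric functions into mergeable ones. Their simulation is efficient in space and gives no polynomial time bound. Unique codes for equivalence classes are the subject of [4,9]. In our problem unique codes are already available, and we ask whether they can also support the join.

The learners in (iv) are path-independent choice functions [20], which correspond to convex geometries [15]. For LP-type problems, Matoušek and Škovroň [16] showed that making bases unique can raise the dimension by a constant factor. In our setting the increase is unbounded. Other techniques are credited where they are used.

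Section 2 fixes definitions and Section 3 gives two simple examples. Section 4 treats bounded height, Section 5 enlarges the class, and Section 6 proves the memory bounds.

## 2. Definitions and basic properties

We let $\Sigma=\{0,1\}$, and $\log$ is to base 2. A *sample* is a finite set of words. Tuples and samples are coded as strings in a standard way. *Polytime* means computable in deterministic polynomial time.

### 2.1. Lattice spaces

**Definition 2.1** ([12]). A *Lattice Space (LS)* is a pair $(V,f)$ where $V$ is an upper semi-lattice with least element $\bot$, the map $f:\Sigma^*\to V$ and the join $\sqcup$ are computable, and every element of $V$ is a finite join of values of $f$. The elements of $V$ are strings, called *grammars*. We write
$$L_f(v)=\{x\mid f(x)\sqsubseteq v\},\qquad \mathcal L_f=\{L_f(v)\mid v\in V\},\qquad \phi_f(D)=\bigsqcup_{x\in D}f(x).$$
The class $\mathcal L_f$ is a *Lattice Class (LC)*, and $\phi_f$ is its learner.

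The map $v\mapsto L_f(v)$ is an order isomorphism onto $(\mathcal L_f,\subseteq)$ [12, Theorem 4.1]. The *closure* $\mathrm{cl}(D)=L_f(\phi_f(D))$ of a sample is the least language of the class containing it. The *height* of the class is the supremum of the numbers of steps in strictly ascending chains. It bounds the number of mind changes of $\phi_f$.

**Lemma 2.2.** *Let $(V,f)$ and $(W,g)$ be LSs with $\mathcal L_f=\mathcal L_g$. Then $\phi_f(D)=\phi_f(D')$ iff $\phi_g(D)=\phi_g(D')$.*

**Proof.** Both equations say that $\mathrm{cl}(D)=\mathrm{cl}(D')$, and $\mathrm{cl}$ depends only on the class. □

**Definition 2.3.** An LS $(V,f)$

- has *polytime updates* iff $(v,x)\mapsto v\sqcup f(x)$ is polytime;
- is *polytime* iff $f$ and $\sqcup$ are polytime.

The algorithms need to be correct only on grammars from $V$. An LC has one of these properties iff some LS defining it does. An LC has a *polytime closure test* iff $x\in\mathrm{cl}(D)$ is decidable in time polynomial in the total length of $x$ and $D$.

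Polytime updates give a polytime closure test whenever $|\phi_f(D)|$ is polynomial in the length of $D$. This is automatic at bounded height, where the grammar changes only a constant number of times.

### 2.2. Complexity assumptions

A *disjoint NP pair* $(A,B)$ consists of two disjoint sets in NP. It is *P-separable* iff some set in P contains $A$ and is disjoint from $B$ [11]. We consider two statements.

- **Sep**: every disjoint NP pair is P-separable.
- **Hard**$(\varepsilon)$: some language in $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ requires circuits of size at least $2^{\varepsilon n}$ for all large input lengths $n$.

**Sep** follows from $\mathrm P=\mathrm{NP}$. It implies $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$, and hence polytime factoring. **Hard**$(\varepsilon)$ is the standard derandomization assumption.

**Theorem 2.4** (Impagliazzo and Wigderson [14]). *Suppose* **Hard**$(\varepsilon)$ *holds for some $\varepsilon>0$. Then, for every constant $\delta>0$, the acceptance probability of a given circuit can be estimated to within $\delta$ in deterministic polynomial time.*

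## 3. Simple examples

Let $\Delta$ be a decidable family of finite sets of *vertices* that is closed under subsets and contains all singletons. Its members are called *faces*. Order $\Delta\cup\{\top\}$ by inclusion, with $\top$ on top. The join of two faces is their union if that is a face, and $\top$ otherwise.

Suppose that a polytime procedure recognizes certain non-empty words as *names* of vertices, and that every vertex has a name. Let $f(x)=\{a\}$ if $x$ names $a$, and $f(x)=\top$ if $x$ is not a name. This defines an LS, which we call a *face space*.

Let $(W,g)$ be any LS for the same class. By Lemma 2.2, all names of a vertex have the same image under $g$. Moreover, a sample $D$ of names describes a non-face iff $\phi_g(D)$ equals one fixed string, the image of the empty word.

**Example 3.1.** Let $(A,B)$ be a disjoint NP pair. Take vertices $(z,0)$ and $(z,1)$ for $z\in A\cup B$. The only faces with more than one vertex are the sets $\{(z,0),(z,1)\}$ with $z\in A$. A name consists of a vertex and a witness for $z\in A$ or for $z\in B$.

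Code faces as lists of vertices. Updates are polytime, since the new word carries a witness. A polytime join, run with a clock, would separate $A$ from $B$. However, the class itself is polytime: it suffices to add to each grammar one bit telling whether $z\in A$.

The next example cannot be repaired by a change of encoding.

**Theorem 3.2.** *There is an LC that has polytime updates and is not polytime.*

**Proof.** By the time hierarchy theorem, some set $K$ is decidable in time $2^{2^n}$ but not in time $2^{n^{O(1)}}$. Take vertices $(z,i)$ with $|z|\ge2$ and $1\le i\le|z|$, each being its own name. A set of vertices with a common $z$ is a face, unless it has all $|z|$ vertices and $z\in K$.

Code a face with $r$ vertices by listing them and appending $2^{2^r}$ padding symbols. An update at most squares the padding. It needs to decide $z\in K$ only when the current face has $|z|-1$ vertices, and then the padding provides enough time. So updates are polytime.

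Suppose $(W,g)$ is a polytime LS for the class. Given $z$ of length $n$, join the $n$ grammars $g((z,i))$ along a balanced binary tree. For some constant $a$, lengths and running times at distance $t$ from the leaves are at most $n^{a^{t+1}}$. Since $t\le\lceil\log n\rceil$, the total time is $2^{n^{O(1)}}$. The result tells whether $z\in K$, a contradiction. □

## 4. Lattice classes of bounded height

We now state the first main theorem.

**Theorem 4.1.** *The following hold.*

(i) *If* **Sep** *holds, then every LC of bounded height with polytime updates is polytime.*

(ii) *Suppose* **Hard**$(\varepsilon)$ *holds for some $\varepsilon>0$, and let $k\ge2$ be an integer with $k>1/\varepsilon$. If every LC of height at most $k+1$ with polytime updates is polytime, then* **Sep** *holds.*

For $\varepsilon>1/2$, height 3 suffices in (ii). This cannot be lowered, because at height 2 any two distinct grammars other than $\bot$ join to the top element.

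### 4.1. Constructing an encoding

Under **Sep** we can merge two grammars if we know a bound on the lengths of words generating them. We cannot just store the bound supplied by the data, since a grammar must have the same code whichever data produced it. The proof constructs a substitute that depends only on the grammar.

Fix a non-decreasing polynomial $p$. A *family* is a sequence $X=(X_n)$ with $X_n\subseteq\Sigma^{\le p(n)}$. It is a *P-family* or an *NP-family* if $\{(1^n,v)\mid v\in X_n\}$ is in P or in NP, respectively. Relations and operations on families are taken separately for each $n$. Under **Sep**, two disjoint NP-families are separated by a P-family.

**Lemma 4.2.** *Assume* **Sep**. *Let $k$ be a constant, and let $R_n$ be a $k$-ary relation on $\Sigma^{\le p(n)}$, uniformly decidable in time polynomial in $n$. If $X$ is an NP-family with $X^k\subseteq R$, then some P-family $X'\supseteq X$ satisfies $(X')^k\subseteq R$.*

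**Proof.** We construct P-families $P^1,\dots,P^k\supseteq X$ with
$$P^1\times\dots\times P^i\times X^{k-i}\subseteq R.$$
Given $P^1,\dots,P^{i-1}$, consider the strings $v$ for which some tuple in $P^1\times\dots\times P^{i-1}\times\{v\}\times X^{k-i}$ is outside $R$. They form an NP-family disjoint from $X$. Let $P^i$ contain $X$ and avoid this family. Finally, put $X'=P^1\cap\dots\cap P^k$. □

**Proof of Theorem 4.1(i).** Let $(V,f)$ have height $h$ and polytime updates. Put
$$Y_n=\{\phi_f(D)\mid D\subseteq\Sigma^{\le n}\}.$$
These sets are closed under joins, increase with $n$, and have union $V$. Every element of $Y_n$ is reached from $\bot$ by at most $h$ updates with words of length at most $n$. Hence, for a suitable $p$, $Y$ is an NP-family.

*Step 1: a join on $Y$.* Represent each string of length at most $p(n)$ by exactly $p(n)+1$ bits. For $b\in\{0,1\}$, consider the tuples $(1^n,v,w,i)$ such that $v,w\in Y_n$ and bit $i$ of $v\sqcup w$ is $b$. These two sets are disjoint. They are in NP, since we can guess generating words for $v$ and $w$ and run the updates.

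Separating them gives an operation $J_n$ on all of $\Sigma^{\le p(n)}$, computable in time polynomial in $n$, that agrees with $\sqcup$ on $Y_n$. This is the usual link between separability and single-valued NP functions [22].

*Step 2: a rank on $Y$.* We construct $r_n:\Sigma^{\le p(n)}\to\{0,\dots,h\}$, computable in time polynomial in $n$ and strictly monotone on $Y_n$.

Let $Z^0=Y$. Suppose that $i\le h$ and that $Z^i\subseteq Y$ is an NP-family whose chains have at most $h+1-i$ elements. Consider

- the least elements of chains in $Z^i$ with exactly $h+1-i$ elements, and
- the elements of $Z^i$ that are not minimal in $Z^i$.

These families are disjoint, and they are NP-families because $J_n$ decides the order on $Y_n$. Let the P-family $Q^i$ contain the first and avoid the second. Then $Z^{i+1}=Z^i\setminus Q^i$ is an NP-family whose chains have at most $h-i$ elements. In particular, $Z^{h+1}$ is empty.

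Let $r_n(v)$ be the least $i$ with $v\in Q^i_n$, or $h$ if there is none. Suppose $v\sqsubset w$ in $Y_n$ and $r_n(w)=i$. Then $w\in Z_n^i\cap Q_n^i$, so $w$ is minimal in $Z^i_n$. Hence $v\notin Z^i_n$, which means $r_n(v)<i$.

*Step 3: tame sets.* For $X\subseteq\Sigma^{\le p(n)}$, let $\langle X\rangle$ be its closure under $J_n$. Call $X$ *tame* if, on $\langle X\rangle$,

(a) $J_n$ is idempotent, commutative and associative;

(b) $J_n(v,w)\ne v$ implies $r_n(J_n(v,w))>r_n(v)$;

(c) $J_n(v,w)=J_{n+1}(v,w)$.

The set $Y_n$ is tame, and subsets of tame sets are tame. If $X$ is tame, every element of $\langle X\rangle$ is generated by at most $h+1$ elements of $X$. To see this, combine generators one at a time and skip those that change nothing; by (b), each remaining step raises the rank.

Let $k=3(h+1)$. We claim that $X$ is tame if all its subsets of size at most $k$ are. Let $U$ be the union of the sets $\langle F\rangle$ over $F\subseteq X$ with $|F|\le h+1$. Any two elements of $U$ lie in the closure of a tame subset of $X$, so their image under $J_n$ again needs only $h+1$ generators. Thus $U=\langle X\rangle$. Any three elements of $U$ also lie in the closure of a tame subset, which gives (a)–(c).

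Tameness of a set of size at most $k$ is decidable in time polynomial in $n$. Generate its closure, reject if it reaches $2^k$ elements, and otherwise test (a)–(c). By Lemma 4.2, every tame NP-family is therefore contained in a tame P-family. Also, the closure of a tame P-family is a tame NP-family, by the bound on the number of generators.

*Step 4: a closed P-family.* By Step 3, there are tame P-families $G^0,\dots,G^h$ with $Y\subseteq G^0$ and $\langle G^i\rangle\subseteq G^{i+1}$ for $i<h$. Define
$$G_n=\{v\mid v\in G_n^{\,r_n(v)}\}.$$
This is a P-family with $Y\subseteq G\subseteq G^h$, so it is tame.

It is also closed under $J_n$. Let $v,w\in G_n$ and suppose $u=J_n(v,w)\notin\{v,w\}$. By (a) and (b), the rank $i=r_n(u)$ exceeds the ranks of $v$ and $w$. So $v,w\in G_n^{i-1}$ and $u\in G_n^i$, that is, $u\in G_n$.

*Step 5: the encoding.* For $v\in V$, let $\nu(v)$ be the least $n$ such that $v\in G_m$ for all $m\ge n$. It exists because $v\in Y_m$ for all large $m$. Re-encode $v$ as $(v,1^{\nu(v)})$.

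Given $v$ and any $N\ge\nu(v)$, we can find $\nu(v)$ in time polynomial in $N$ by testing $G_N,G_{N-1},\dots$ in turn. Since $\nu(f(x))\le|x|$, the new code of $f(x)$ is polytime.

Given the codes of $v$ and $w$, let $N=\max(\nu(v),\nu(w))$. By (c), the value $J_m(v,w)$ is the same for all $m\ge N$. For large $m$ it equals $v\sqcup w$. Hence $J_N(v,w)=v\sqcup w$, and by Step 4 this element lies in $G_m$ for all $m\ge N$. So $\nu(v\sqcup w)\le N$, and the code of the join is polytime as well. □

### 4.2. Excluding all encodings

For (ii) we place a hard function behind a witness for $z\in B$. A fast join then forces some grammars to be long. A witness for $z\in A$, on the other hand, provides short names, which force the same grammars to be short.

To find a long grammar without knowing a witness, we split the witness into shares that are individually uniform, as in instance hiding [3].

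**Proof of Theorem 4.1(ii).** Let $H\in\mathrm E$ witness **Hard**$(\varepsilon)$. Let $(A,B)$ be a disjoint NP pair whose witnesses for inputs of length $n$ have length exactly $p(n)$, for a polynomial $p$.

*The class.* We define a face space. Its vertices are the tuples
$$(z,i,r,u),\qquad z,u\in\Sigma^*,\quad 1\le i\le k,\quad r\in\Sigma^{p(|z|)}.$$
A set of vertices is *compatible* if its members have the same $z$, the same $|u|$, and distinct indices $i$. The faces are the compatible sets, except for those sets $\{(z,i,r_i,u_i)\mid 1\le i\le k\}$ for which
$$r_1\oplus\dots\oplus r_k\text{ is a witness for }z\in B\quad\text{and}\quad u_1\cdots u_k\in H.\tag{1}$$
The height is at most $k+1$.

Every vertex $a=(z,i,r,u)$ has a *long name*, consisting of $a$ and $2^{k|u|}$ padding symbols. It also has a *short name* $(a,w)$ for every witness $w$ for $z\in A$.

Code faces as lists of vertices. The only expensive part of an update is testing the second condition of (1), and this is needed only if the first condition holds. In that case $z\notin A$, so the word being read is a long name. The test takes time $2^{O(k|u|)}$, which is polynomial in the length of that word. Thus updates are polytime.

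By hypothesis, there is a polytime LS $(W,g)$ for this class. Let $\rho(a)$ be the common image under $g$ of the names of $a$.

*A test.* Short names have polynomial length. So there is a constant $c$ such that, for $n\ge2$,
$$z\in A,\ |z|=n,\ |u|\le n\quad\Longrightarrow\quad|\rho(z,i,r,u)|\le n^c.\tag{2}$$
Let $\ell=\lceil K\log n\rceil$, with a constant $K$ chosen below. Call $r\in\Sigma^{p(n)}$ *light for $z$* if $|\rho(z,i,r,u)|\le n^c$ for all $i$ and all $u\in\Sigma^\ell$.

Lightness is decidable in time polynomial in $n$, by applying $g$ to $k2^\ell$ long names. If $z\in A$ and $n$ is large, then every $r$ is light by (2).

We claim that, if $z\in B$ and $n$ is large, at least a $1/k$ fraction of the strings $r$ are not light. Suppose otherwise, and fix a witness $y$ for $z\in B$. Choose $r_1,\dots,r_k$ uniformly subject to $r_1\oplus\dots\oplus r_k=y$. Each $r_i$ is uniform, since $k\ge2$. By the union bound, some choice makes all of them light. Fix this choice.

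We build a circuit for $H$ on inputs $u_1\cdots u_k$ of length $k\ell$. For each $i$, it looks up $\rho(z,i,r_i,u_i)$ in a hard-wired table, using $O(2^\ell n^c)$ gates. It then simulates $k-1$ joins in $W$ and compares the result with the top element. By (1), the circuit is correct.

The joins start from strings of length at most $n^c$. For large $n$, the circuit therefore has size at most $2^\ell n^b$, where $b$ does not depend on $K$. Choose $K$ with $K(\varepsilon k-1)>b$. Then $2^\ell n^b<2^{\varepsilon k\ell}$, contradicting the choice of $H$. This proves the claim.

By Theorem 2.4, the fraction of light strings can be estimated to within $1/(3k)$ in polynomial time. This separates $A$ from $B$ on all long inputs, and a finite table handles the rest. □

For unbounded height, a stronger collapse suffices, by the canonical-form argument of [4].

**Proposition 4.3.** *If $\mathrm P=\mathrm{NP}$, then every LC with a polytime closure test is polytime.*

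**Proof.** Use as the grammar of a language the length-lexicographically least code of a sample generating it. The relation $\mathrm{cl}(D)=\mathrm{cl}(D')$ is polytime. So, if $\mathrm P=\mathrm{NP}$, this grammar can be found in polynomial time from any generating sample. Apply this to singletons and to unions of two grammars. □

## 5. Enlarging the class

The obstacles above disappear if the new lattice may have additional languages.

A *closure operator* $c$ assigns a language to each sample so that $D\subseteq c(D)$, and $E\subseteq c(D)$ implies $c(E)\subseteq c(D)$. Let $\prec$ be a linear order on $\Sigma^*$ in which each word has finitely many predecessors. Write $D_{\prec x}=\{y\in D\mid y\prec x\}$, and define the *greedy basis*
$$\mathrm{Gr}(D)=\{x\in D\mid x\notin c(D_{\prec x})\}.$$

**Lemma 5.1.** *Suppose that $\prec$ and the test $x\in c(D)$ are polytime. Let $W$ be the set of greedy bases, with*
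$$B\sqcup B'=\mathrm{Gr}(B\cup B'),\qquad g(x)=\mathrm{Gr}(\{x\}).$$
*Then $(W,g)$ is a polytime LS with $\phi_g=\mathrm{Gr}$, and $\mathcal L_g$ contains $c(F)$ for every sample $F$.*

**Proof.** Let $I$ be an initial segment of $\prec$. By induction along $\prec$, every element of $D\cap I$ lies in $c(\mathrm{Gr}(D)\cap I)$. Consequently, for any sample $E$, the sets $D\cup E$ and $\mathrm{Gr}(D)\cup E$ have the same closure within every initial segment.

An element of the smaller set is therefore selected from both sets or from neither. An element of $D\setminus\mathrm{Gr}(D)$ is not selected from $D\cup E$. Thus
$$\mathrm{Gr}(\mathrm{Gr}(D)\cup E)=\mathrm{Gr}(D\cup E).\tag{3}$$
By (3), $\sqcup$ is a semi-lattice operation with least element $\emptyset$, and $\phi_g=\mathrm{Gr}$. Both $g$ and $\sqcup$ are polytime.

Adding $x$ leaves a greedy basis $B$ unchanged iff $x\in B$ or $x\in c(B_{\prec x})$. Hence
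$$L_g(\mathrm{Gr}(D))=\{x\mid x\in c(D_{\preceq x})\}.\tag{4}$$
Given $L=c(F)$, take a finite initial segment $I\supseteq F$ and put $D=L\cap I$. The language (4) is contained in $L$. It contains the words of $L$ inside $I$, since they are in $D$. It contains those outside $I$, since they come after all of $F$. So it equals $L$. □

**Theorem 5.2.** *Every LC that has polytime updates, or a polytime closure test, is contained in a polytime LC.*

**Proof.** Let $\prec$ be the length-lexicographic order. With a polytime closure test, apply Lemma 5.1 to $c=\mathrm{cl}$.

With polytime updates we first postpone inferences, in the manner of [19,6]. Let $\lambda(n)=\lfloor\log\log\log\log n\rfloor$ for $n\ge16$, and $\lambda(n)=0$ otherwise. Define
$$c(D)=D\cup\{y\mid y\in\mathrm{cl}(D\cap\Sigma^{<\lambda(|y|)})\}.$$
For every $t$, a word of $c(D)$ of length less than $t$ lies in $\mathrm{cl}(D\cap\Sigma^{<t})$. It follows that $c$ is a closure operator. Since $\lambda$ is non-decreasing and unbounded, every language $L$ of the class equals $c(L\cap\Sigma^{\le N})$ for large $N$.

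To test a word $y\notin D$ of length $n$, first run the updates on the fewer than $2^{\lambda(n)}$ relevant words of $D$. Each update raises the length bound to at most a constant power. So all these grammars have length $2^{(\log\log n)^{O(1)}}=n^{o(1)}$. Then check whether an update with $y$ changes the grammar. This is polytime, and Lemma 5.1 applies. □

## 6. Memory and VC-dimension

Theorem 5.2 does not bound how much of the data the new learner retains. We now determine this for learners whose grammars are samples.

**Definition 6.1.** An LS $(W,g)$ is *sample-based* iff its grammars are samples, $\phi_g(D)\subseteq D$ for every sample $D$, and $\phi_g(B)=B$ for every grammar $B$. It *covers* a class $\mathcal L$ iff $\mathcal L\subseteq\mathcal L_g$.

The spaces of Lemma 5.1 are sample-based.

In an LC of VC-dimension $d$, every sample has a subset of size at most $d$ with the same closure [13]. Indeed, in a minimal such subset $B$, no word is in the closure of the others. So the closures of the subsets of $B$ shatter $B$.

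A learner can therefore get by with $d$ stored words. However, which words it keeps may depend on the order of the data. The bounds below measure the cost of removing that dependence.

### 6.1. The upper bound

We choose $\prec$ at random. The analysis follows the random sampling method of Clarkson and Shor [7], with limited independence as in [17].

**Lemma 6.2.** *Let $S$ be a sample on which an LC has VC-dimension at most $d$, where $d\ge1$. Select $R\subseteq S$ by $8d$-wise independent fair bits. Then $\mathbb E\,|S\setminus\mathrm{cl}(R)|\le156d$.*

**Proof.** Bollobás's theorem [5] states that a system of pairs $(B_i,U_i)$ with $|B_i|\le d$, $|U_i|\le t$, and $B_i\cap U_j=\emptyset$ iff $i=j$, has at most $\binom{t+d}{d}$ members.

Consider the sets $C=S\cap L$, with $L$ in the class, for which $|S\setminus C|=t$. For each, choose $B_C\subseteq C$ of size at most $d$ with the same closure as $C$. If $B_C\subseteq C'$, then $C\subseteq C'$ and so $C=C'$. The theorem thus applies to the pairs $(B_C,S\setminus C)$. For $t\ge d$, it bounds their number by $(2et/d)^d$.

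A sum of $t$ fair signs that are $8d$-wise independent has $8d$-th moment at most $(8d-1)!!\,t^{4d}\le(4dt)^{4d}$. By Markov's inequality, $R$ misses a given set of size $t$ with probability at most $(4d/t)^{4d}$. Since $R$ misses $S\setminus\mathrm{cl}(R)$, for $t\ge d$ we get
$$\Pr[\,|S\setminus\mathrm{cl}(R)|=t\,]\le(2et/d)^d(4d/t)^{4d}\le(12d/t)^{3d}.$$
The expectation is therefore at most
$$12d+\sum_{t>12d}t\,(12d/t)^{3d}\le12d+\frac{144d^2}{3d-2}\le156d.\qquad\square$$

For $m\ge d$, put $M(d,m)=d+156d\lceil\log(m/d)\rceil$.

**Theorem 6.3.** *Let $\mathcal L$ be an LC with a polytime closure test. Let $n,d\ge1$ be such that $\mathcal L$ has VC-dimension at most $d$ on $\Sigma^{\le n}$. There is a random sample-based LS $(W,g)$, determined by a seed of $O(dn^2)$ bits, with the following properties.*

(i) *For every seed it covers $\mathcal L$, and $\mathrm{cl}(\phi_g(D))=\mathrm{cl}(D)$ for all samples $D$.*

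(ii) *Given the seed, $g$ and $\sqcup$ are computable in time polynomial in $n$, $d$ and the input length.*

(iii) *If $m\ge d$ and $D\subseteq\Sigma^{\le n}$ has at most $m$ words, then $\mathbb E\,|\phi_g(D)|\le M(d,m)$.*

(iv) *Let $L\in\mathcal L$, and draw $m\ge d$ words independently from any distribution on $L\cap\Sigma^{\le n}$. The language conjectured by $\phi_g$ is contained in $L$, and it misses a fresh word with probability at most $M(d,m+1)/(m+1)$.*

**Proof.** Identify $\Sigma^{\le n}$ with a subset of the field with $2^{n+1}$ elements, which can be constructed in polynomial time [23]. Choose $n+1$ independent random polynomials of degree less than $8d$ over this field. Let $b_i(x)$ be the first bit of the value of the $i$-th polynomial at $x$.

Order $\Sigma^{\le n}$ lexicographically by $(b_1(x),\dots,b_{n+1}(x))$. Break ties, and append all longer words, in length-lexicographic order. Lemma 5.1 and its proof, with $c=\mathrm{cl}$, give (i) and (ii).

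For (iii), we may assume $m=|D|\ge d$. Let $r=\lceil\log(m/d)\rceil\le n+1$ and
$$D_i=\{x\in D\mid b_1(x)=\dots=b_i(x)=0\}.$$
All of $D_i$ precedes $D_{i-1}\setminus D_i$. So
$$\mathrm{Gr}(D)\subseteq D_r\cup\bigcup_{i=1}^r\bigl(D_{i-1}\setminus\mathrm{cl}(D_i)\bigr).$$
We have $\mathbb E|D_r|\le d$. Conditioning on $D_{i-1}$, Lemma 6.2 bounds the expected size of each other term by $156d$.

For (iv), containment follows from $L\in\mathcal L_g$. By (4), a missed word occurs only once among the $m+1$ draws and belongs to their greedy basis. By symmetry and (iii), this has probability at most $M(d,m+1)/(m+1)$. □

By (iv), when $d$ is polynomial in $n$, the new lattice learner is an efficient PAC learner from positive data. Its speed does not come from postponing generalization.

### 6.2. The lower bound

The lower bound makes no assumption on running time. It starts from a variant of the decomposition of path-independent choice functions into linear orders [1].

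**Lemma 6.4.** *Let $(W,g)$ be sample-based, let $X$ be a sample, and let $C\in\mathcal L_g$. There is a linear order on $X\setminus C$ such that, for every $D\subseteq X$ with $D\not\subseteq C$, the first element of $D\setminus C$ belongs to $\phi_g(D)$.*

**Proof.** For $D\subseteq E$ we have
$$\phi_g(E)=\phi_g\bigl(\phi_g(D)\cup(E\setminus D)\bigr)\subseteq\phi_g(D)\cup(E\setminus D).$$
Hence $\phi_g(E)\cap D\subseteq\phi_g(D)$. Also, $\phi_g(E)\subseteq C$ implies $E\subseteq C$, because $E$ and $\phi_g(E)$ generate the same language of $\mathcal L_g$.

We can therefore enumerate $X\setminus C$ by repeatedly choosing
$$x_j\in\phi_g(X\setminus\{x_1,\dots,x_{j-1}\})\setminus C.$$
If $x_j$ is the first element of $D\setminus C$, then $D\subseteq X\setminus\{x_1,\dots,x_{j-1}\}$. So $x_j\in\phi_g(D)$. □

The second main theorem uses nested systems of lines to defeat all these orders at once. The idea that a sparse hypergraph can meet every ordering in a prescribed, or nearly random, way comes from [18,2].

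**Theorem 6.5.** *For all $d,k\ge1$ there is a finite LC $\mathcal L$ of VC-dimension at most $3d$ such that, with $m=dk$, the following hold.*

(i) *For every sample-based LS $(W,g)$ covering $\mathcal L$, some sample $D$ of size $m$ has $\phi_g(D)=D$.*

(ii) *For every random sample-based LS covering $\mathcal L$, some fixed sample $D$ of size at most $m$ has $\mathbb E\,|\phi_g(D)|\ge\frac d{16}\ln(k+1)$.*

**Proof.** We first treat $d=1$.

*The class.* Let $X_0$ be a field whose size $q_0$ is a power of two with $q_0\ge16k^2$. For $1\le i\le k$, let $X_i=X_{i-1}\times X_{i-1}$. It has size $q_i=q_{i-1}^2$, and we give it some field structure as well. For $y=(a,b)\in X_i$, define
$$\iota_y:X_{i-1}\to X_i,\qquad\iota_y(t)=(t,\ b+a(t-a)).$$
The image of $\iota_y$ is the line of slope $a$ through $y$. This is a bijection between points and non-vertical lines.

Let $\mathcal C_i$ consist of $\emptyset$, all singletons of $X_i$, the set $X_i$, and, for $i\ge1$, the sets
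$$\{y\}\cup\iota_y(C)\qquad(y\in X_i,\ C\in\mathcal C_{i-1}).\tag{5}$$
Two distinct lines share at most one point. By induction, $\mathcal C_i$ is closed under intersection.

Call $I\subseteq X_i$ *independent* if, for each $x\in I$, some member of $\mathcal C_i$ contains $I\setminus\{x\}$ but not $x$. We show that no set of size 4 is independent. This is clear for $i=0$.

For $i\ge1$, the four witnessing members would have the form (5). Any two share two points, so all have the same $y$. Each point of $I$ is omitted by one of them, so $y\notin I$. Then $\iota_y^{-1}(I)$ is independent in $\mathcal C_{i-1}$, contradicting the induction hypothesis. Shattered sets are independent, so $\mathcal C_k$ has VC-dimension at most 3.

Identify $X_k$ with a set of words and put $\mathcal L=\mathcal C_k\cup\{\Sigma^*\}$. This is an LC, with $f(x)$ the least member containing $x$. Its VC-dimension is still at most 3.

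*The samples.* Given $y_i\in X_i$ for $1\le i\le k$, let
$$e_i=\iota_{y_k}\circ\dots\circ\iota_{y_{i+1}}:X_i\to X_k,\qquad x_i=e_i(y_i),$$
where $e_k$ is the identity. Put $D=\{x_1,\dots,x_k\}$ and $C_i=\{x_{i+1},\dots,x_k\}$.

Repeated use of (5), starting from $\emptyset$, shows that $C_i\in\mathcal C_k$. Both $e_i$ and $C_i$ depend only on $y_{i+1},\dots,y_k$. Moreover, $x_j\in e_i(X_i)$ for all $j\le i$.

Fix a sample-based LS covering $\mathcal L$, and fix an order from Lemma 6.4 for each member of $\mathcal C_k$. Let $\prec_i$ be the order belonging to $C_i$. Call $i$ *successful* if $x_i$ is the $\prec_i$-first element of $D\setminus C_i$. A successful index has $x_i\in\phi_g(D)\setminus C_i$. So distinct successful indices give distinct words of $\phi_g(D)$.

*Part (i).* Choose $y_k,\dots,y_1$ in this order, making $x_i$ the $\prec_i$-first element of $e_i(X_i)\setminus C_i$. This set is non-empty because $q_i>k$. Then all indices are successful.

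*Part (ii).* Choose the $y_i$ independently and uniformly. We use the standard spectral bound for incidences (see [24]), which we derive for completeness.

Let $q=q_{i-1}$, and let $N$ be the incidence matrix of the non-vertical lines and the points of $X_i$. Its row and column sums are $q$. We have $NN^{\mathsf T}=qI+J-P$, where $J$ is the all-ones matrix and $P$ has an all-ones diagonal block for each parallel class. Since $P$ is positive semidefinite, $N$ has norm at most $\sqrt q$ on vectors orthogonal to the constants. Hence, for $T\subseteq X_i$ of density $\alpha$ and independent uniform $y\in X_i$, $t\in X_{i-1}$,
$$\Pr[\,y\in T\text{ and }\iota_y(t)\in T\,]\le\alpha^2+\alpha/\sqrt q.\tag{6}$$
The equal column sums also show that $\iota_y(t)$ is uniform on $X_i$.

Condition on $y_{i+1},\dots,y_k$. Let $\alpha$ be the power of two in $(\frac1{4i},\frac1{2i}]$. Then $\alpha q_i$ is an integer that is at most $q_i-k$. Let $T\subseteq X_i$ be the preimage under $e_i$ of the $\prec_i$-first $\alpha q_i$ elements of $e_i(X_i)\setminus C_i$.

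For $j<i$ we have $x_j=e_i(\iota_{y_i}(t_j))$, where $t_j$ is uniform on $X_{i-1}$ and independent of $y_i$. The index $i$ is successful if $y_i\in T$ and $\iota_{y_i}(t_j)\notin T$ for all $j<i$. By (6), this has probability at least
$$\alpha-(i-1)\,\alpha\Bigl(\frac1{2i}+\frac1{4k}\Bigr)\ge\frac\alpha4\ge\frac1{16i}.$$
Summing over $i$ gives $\mathbb E_D|\phi_g(D)|\ge\frac1{16}\ln(k+1)$. The distribution of $D$ does not depend on the LS. Averaging over a random LS therefore yields a fixed $D$ as required.

*General $d$.* Take $d$ disjoint copies of $X_k$. Let $\mathcal L$ consist of $\Sigma^*$ and all unions of one member of $\mathcal C_k$ from each copy. Its VC-dimension is at most $3d$. Build a sample in each copy as above and let $D$ be their union. When applying Lemma 6.4 within one copy, add all other copies to the language $C_i$. Both arguments then apply in each copy, and the counts add. □

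Rubinstein and Rubinstein [21] enlarge intersection-closed classes along a linear order to obtain sample compression schemes. Theorem 6.5(i) shows that no enlargement can always be a convex geometry and also have VC-dimension bounded in terms of the original one. Indeed, the extreme points of a convex geometry give a sample-based LS, and each of its grammars is shattered. This does not exclude compression schemes obtained in other ways.

## 7. Conclusions and outlook

Fast updates do not in general give a fast join for the same language class, whatever the encoding. At bounded height, and under the standard derandomization assumption, they always do so exactly when disjoint NP pairs are P-separable. Enlarging the class removes the obstacle. For sample-based learners of classes with a polytime closure test, the optimal worst-case memory overhead with randomization is logarithmic.

Three questions remain open. First, we do not know whether the circuit assumption can be removed from Theorem 4.1(ii).

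Second, for classes of unbounded height with both polytime updates and a polytime closure test, we have no exact equivalence. There $\mathrm P=\mathrm{NP}$ is sufficient for the converse, and **Sep** is necessary under the circuit assumption.

Third, the words in Theorem 6.5 have length exponential in $k$. The theorem therefore leaves room for deterministic sample-based lattices whose memory is polynomial in the VC-dimension and the word length together.

## References

[1] M. Aizerman, A. Malishevski, General theory of best variants choice: some aspects, IEEE Transactions on Automatic Control 26 (1981) 1030–1040.

[2] O. Angel, A. Kechris, R. Lyons, Random orderings and unique ergodicity of automorphism groups, Journal of the European Mathematical Society 16 (2014) 2059–2095.

[3] D. Beaver, J. Feigenbaum, Hiding instances in multioracle queries, in: Proc. of STACS, 1990, pp. 37–48.

[4] A. Blass, Y. Gurevich, Equivalence relations, invariants, and normal forms, SIAM Journal on Computing 13 (1984) 682–689.

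[5] B. Bollobás, On generalized graphs, Acta Mathematica Academiae Scientiarum Hungaricae 16 (1965) 447–452.

[6] J. Case, T. Kötzing, Difficulties in forcing fairness of polynomial time inductive inference, in: Proc. of Algorithmic Learning Theory, 2009, pp. 263–277.

[7] K. Clarkson, P. Shor, Applications of random sampling in computational geometry, II, Discrete & Computational Geometry 4 (1989) 387–421.

[8] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina, On distributing symmetric streaming computations, ACM Transactions on Algorithms 6 (2010), Article 66.

[9] L. Fortnow, J. Grochow, Complexity classes of equivalence problems revisited, Information and Computation 209 (2011) 748–763.

[10] E. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[11] J. Grollmann, A. Selman, Complexity measures for public-key cryptosystems, SIAM Journal on Computing 17 (1988) 309–335.

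[12] J. Heinz, A. Kasprzik, T. Kötzing, Learning in the limit with lattice-structured hypothesis spaces, Theoretical Computer Science 457 (2012) 111–127.

[13] D. Helmbold, R. Sloan, M. Warmuth, Learning nested differences of intersection-closed concept classes, Machine Learning 5 (1990) 165–196.

[14] R. Impagliazzo, A. Wigderson, P = BPP if E requires exponential circuits: derandomizing the XOR lemma, in: Proc. of STOC, 1997, pp. 220–229.

[15] G. Koshevoy, Choice functions and abstract convex geometries, Mathematical Social Sciences 38 (1999) 35–44.

[16] J. Matoušek, P. Škovroň, Removing degeneracy may require a large dimension increase, Theory of Computing 3 (2007) 159–177.

[17] K. Mulmuley, Randomized geometric algorithms and pseudorandom generators, Algorithmica 16 (1996) 450–463.

[18] J. Nešetřil, V. Rödl, On a probabilistic graph-theoretical method, Proceedings of the American Mathematical Society 72 (1978) 417–421.

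[19] L. Pitt, Inductive inference, DFAs, and computational complexity, in: Proc. of Analogical and Inductive Inference, 1989, pp. 18–44.

[20] C. Plott, Path independence, rationality, and social choice, Econometrica 41 (1973) 1075–1091.

[21] J.H. Rubinstein, B. Rubinstein, Unlabelled sample compression schemes for intersection-closed classes and extremal classes, in: Proc. of NeurIPS, 2022.

[22] A. Selman, A taxonomy of complexity classes of functions, Journal of Computer and System Sciences 48 (1994) 357–381.

[23] V. Shoup, New algorithms for finding irreducible polynomials over finite fields, Mathematics of Computation 54 (1990) 435–447.

[24] L.A. Vinh, The Szemerédi–Trotter type theorem and the sum-product estimate in finite fields, European Journal of Combinatorics 32 (2011) 1177–1181.
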